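# Policy Iteration Cannot Reach Nonsmooth Value Functions: Invariants, Obstructions, and Robust Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration replaces the Hamilton–Jacobi–Bellman equation by a sequence of linear equations. It has been claimed to converge to the viscosity solution even when that solution is not differentiable. We prove the opposite. For analytic control-affine problems with a stabilizable linearization and a nondegenerate, coercive cost, one point of nondifferentiability prevents convergence from *every* initial feedback. The same holds for any method that improves Lipschitz feedbacks up to summable errors, including neural policy iteration with summable verified residuals. A convergent method of this kind exists if and only if the value function is $C^1$. We also identify a topological quantity that these methods conserve, and use it to prove failure on open sets of states. For a planar cubic system started from its linear-quadratic regulator, all iterates miss the optimal cost by an unbounded factor, and the failure survives small perturbations of the problem. For a lightly damped pendulum with expensive control, it occurs for every globally stabilizing initial feedback.

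## 1 Introduction

In a finite Markov decision process, policy iteration (PI) stops at a globally optimal policy (Howard, 1960). Much of its appeal in continuous control comes from the expectation that this property carries over. Trajectory optimization can stall at a local minimum, whereas PI updates the feedback at all states at once and is expected to solve the Hamilton–Jacobi–Bellman (HJB) equation globally.

This expectation matters most when several strategies compete, which is also when the value function develops kinks. Meng et al. (2024) took up this case. They proposed two neural algorithms, ELM-PI and PINN-PI, and verified the resulting controllers formally. Their Theorem 4.4(3) states that exact PI converges uniformly to the viscosity solution. Their work leads to four questions:

1. Can PI converge to a value function that has a kink away from the target?
2. If it does not, is the error always confined to a negligible set of states?
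3. Can a failure always be removed by perturbing the problem or changing the initial controller?
4. Does accurate, formally verified neural policy evaluation avoid the difficulty?

Under standard hypotheses, all four answers are negative. Our contributions are the following.

1. We prove that a sequence of improving Lipschitz feedbacks can converge to the value function if and only if that function is $C^1$. Near any kink, the error has a positive lower bound that depends on neither the algorithm nor its initialization (Theorem 4.1).
2. We prove a conservation law: policy improvement keeps each closed-loop trajectory in one connected component of a sublevel set of the cost (Theorem 4.3). As a consequence, a run that finds the optimal cost at a state with exactly two optimal trajectories is wrong on an open set (Corollary 4.5).
3. We give a structurally stable counterexample with cubic dynamics, quadratic cost and the usual linear initialization. Neural PI with relative residual $\varepsilon$ needs at least of order $1/\varepsilon$ iterations to escape it (Theorem 5.1). For the pendulum, we prove failure on a fixed open set for all initial feedbacks (Theorem 5.2).

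**Related work:** (1) Monotone improvement for nonlinear systems goes back to Leake & Liu (1967) and Saridis & Lee (1979). It underlies the Galerkin and neural schemes of Beard et al. (1997) and Abu-Khalaf & Lewis (2005). Identifying the limit has required assumptions on its regularity or on the iterates (Jiang & Jiang, 2017; Lee & Sutton, 2021). Kundu & Kunisch (2020) describe checking their conditions for convergence of the gradients as an open issue. Ehring et al. (2025) establish that the iteration is well defined for smooth data. Convergence is known in discrete time (Bertsekas, 2017) and after adding numerical viscosity (Tang et al., 2023; Cho & Kim, 2026). These works leave open what the original iteration does at a kink.

(2) The topology of the state space is a classical obstruction to continuous stabilization (Sontag, 1999; Bhat & Bernstein, 2000). Rousseas et al. (2023) meet it in optimal feedback planning around hard obstacles. Ancona & Bressan (2007) use discontinuous feedback to obtain near-optimality, and Osinga & Hauser (2006) compute competing extremals for the pendulum. In our examples the state space is $\mathbb R^n$ and smooth global stabilizers exist. We use three known ideas: the link between differentiability and uniqueness of optimal trajectories (Cannarsa & Sinestrari, 2004), mountain-pass levels (Ambrosetti & Rabinowitz, 1973), and the switching between two policies that is familiar from proofs of policy improvement. Here that switching serves as a homotopy.

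## 2 Problem formulation

We study the problem

$$\dot x=f(x)+g(x)u,\qquad L(x,u)=Q(x)+|u|^2,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

A constant control weight $R$ can be absorbed into $g$. Throughout, $f$ and $g$ are locally Lipschitz, $f(0)=0$, and $Q$ is continuous and positive definite.

A *path* is a solution $\gamma:[0,\infty)\to\mathbb R^n$ of (1) for some $u\in L^2$. The controls that generate $\gamma$ form a closed affine subspace of $L^2$, so exactly one has least norm. Using that control, define

$$J(\gamma)=\int_0^\infty L(\gamma,u)\,dt,\qquad V^*(x)=\inf_{\gamma(0)=x}J(\gamma),$$

$$\mathcal P(x,\ell)=\{\gamma:\ \gamma(0)=x,\ J(\gamma)\le \ell\}.$$

Bounded paths carry the norm $\|\gamma\|=\sup_{t\ge0}e^{-t}|\gamma(t)|$. Put

$$G(x,u,p)=L(x,u)+p\cdot(f(x)+g(x)u),\qquad H(x,p)=-\min_uG(x,u,p).$$

The HJB equation is $H(x,DV)=0$. Completing the square gives

$$G(x,u,p)=\left|u+\tfrac12g(x)^Tp\right|^2-H(x,p). \tag{2}$$

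**Hypothesis 2.1.**

- (H1) The functions $f$, $g$ and $Q$ are real analytic.
- (H2) The pair $(Df(0),g(0))$ is stabilizable, and $D^2Q(0)$ is positive definite.
- (H3) The set $\{V^*\le\ell\}$ is bounded for every finite $\ell$.

**Definition 2.2 (Policies).** A *policy* is a locally Lipschitz feedback $\kappa$ on an open neighborhood of $0$ such that $\kappa(0)=0$, the origin is asymptotically stable, and the closed-loop cost $V^\kappa(x)$ tends to $0$ as $x\to0$. We write $D_\kappa$ for its region of attraction and $\gamma^\kappa_x$ for its path from $x\in D_\kappa$. Outside $D_\kappa$ we set $V^\kappa=\infty$.

The set $D_\kappa$ is open. On it, $V^\kappa$ is finite and continuous, and $x\mapsto\gamma_x^\kappa$ is continuous in the uniform norm. These facts follow from continuous dependence up to the time at which a path is close to $0$. Also $V^*(x)\le J(\gamma_x^\kappa)\le V^\kappa(x)$.

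A *kink* is a point of $\{V^*<\infty\}$ at which $V^*$ is not differentiable. The next two propositions adapt standard facts. Their proofs are in Appendix A.

**Proposition 2.3 (Compactness).** Assume Hypothesis 2.1.

1. Paths of finite cost tend to $0$. Every sequence of paths of bounded cost has a subsequence that converges in $\|\cdot\|$ to a path, and $J$ is lower semicontinuous along it.
2. Each $\mathcal P(x,\ell)$ is compact. An open set of paths that contains it also contains $\mathcal P(y,\ell')$ for all $(y,\ell')$ near $(x,\ell)$.
3. The sublevel sets in (H3) are compact, and $\{V^*<\infty\}$ is open. On this open set, $V^*$ is continuous and optimal paths exist. Near $0$, $V^*$ is analytic.

**Proposition 2.4 (Kinks).** Assume Hypothesis 2.1.

1. A state is a kink if and only if it has more than one optimal path. On any open subset of $\{V^*<\infty\}$ without kinks, $V^*$ is a $C^1$ solution of the HJB equation.
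2. If $\gamma$ is optimal and $t>0$, then $\gamma(t)$ is not a kink.

**Remark 2.5.** Where it is finite, $V^*$ is a viscosity solution. By the suboptimality principle, every continuous viscosity subsolution on $\mathbb R^n$ that vanishes at $0$ lies below $V^*$ (Bardi & Capuzzo-Dolcetta, 1997, Chapter III). A limit of PI that exceeds $V^*$ somewhere is therefore not a continuous viscosity solution. The example $\dot x=xu$ of Meng et al. (2024) violates (H2). Its only kink is at the target, where our obstruction does not apply.

## 3 Algorithms

### 3.1 Improving sequences

The obstructions in Section 4 use only the following property of an algorithm.

**Definition 3.1.** Let $c\in(0,\infty]$ and $\eta_i\ge0$. A sequence of policies $\kappa_i$, with costs $V_i=V^{\kappa_i}$, is *improving below $c$ with tolerances $\eta_i$* if

$$V_{i+1}(x)\le(1+\eta_i)V_i(x)\qquad\text{whenever }V_i(x)<c. \tag{3}$$

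We write $\Pi_{j,i}=\prod_{j\le k<i}(1+\eta_k)$ and $\Pi_j=\Pi_{j,\infty}$. If the tolerances are summable, then $\Pi_j\to1$.

Exact PI and verified neural PI both have this property. The proofs are in Appendix B.

### 3.2 Exact policy iteration

Exact PI computes the cost $V_i$ of $\kappa_i$ from $G(x,\kappa_i,DV_i)=0$ and $V_i(0)=0$. It then sets $\kappa_{i+1}=-\frac12g^TDV_i$. Call a policy *regular* if it is smooth, its region of attraction is $\mathbb R^n$, and it makes the origin locally exponentially stable.

**Proposition 3.2.** Let $f,g,Q$ be smooth, with $D^2Q(0)$ positive definite, and assume (H3). If $\kappa_0$ is regular, then so is every iterate of exact PI, and $V_{i+1}\le V_i$ on $\m\mathbb R^n$.

The failures below therefore occur even though every step is well defined, smooth and globally stabilizing.

### 3.3 ELM-PI and PINN-PI with verified residuals

These algorithms fit a network $\hat V_i$ on a compact neighborhood $\Omega$ of $0$. They then put $\kappa_{i+1}=-\frac12g^TD\hat V_i$. We regard all their feedbacks as defined on the interior of $\Omega$. The following conditions combine the level-set test of Meng et al. (2024, Appendix D) with a pointwise residual bound; see also Liu (2026).

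**Proposition 3.3.** Let $\kappa_0$ be a policy and let $0<c<\infty$. Suppose that each $\hat V_i$ is $C^2$ and positive definite on $\Omega$, that $\hat V_i\ge2c$ on $\partial\Omega$, and that

$$|G(x,\kappa_i(x),D\hat V_i(x))|\le\varepsilon_iQ(x)\quad\text{on }\operatorname{int}\Omega,\qquad \varepsilon_i\le\tfrac12. \tag{4}$$

Then the $\kappa_i$ are policies, and they are improving below $c$ with tolerances $4\varepsilon_i$. Moreover, $(1-\varepsilon_i)V_{i+1}\le\hat V_i$ wherever $\hat V_i<2c$.

## 4 Convergence analysis

All results of this section are proved in Appendix C.

### 4.1 No convergence at kinks

**Theorem 4.1 (Only classical solutions can be reached).** Assume Hypothesis 2.1. Let $c\in(0,\infty]$ and $S=\{V^*<c\}$. The following are equivalent:

- (i) $V^*$ is $C^1$ on $S$.
- (ii) Some sequence that is improving below $c$ with summable tolerances has $V_i\to V^*$ pointwise on $S$.
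- (iii) Some sequence of policies has $V_i\to V^*$ locally uniformly on $S$.

More precisely, let $N\subseteq S$ be a neighborhood of a kink. There is $\sigma>0$, depending only on the problem, $c$ and $N$, such that:

- (a) Every policy $\kappa$ has $V^\kappa(y)\ge V^*(y)+\sigma$ at some $y\in N$.
- (b) Every sequence that is improving below $c$ with summable tolerances has $\liminf_iV_i(y)\ge V^*(y)+\sigma$ at some $y\in N$.

Thus, under Hypothesis 2.1, the conclusion of Meng et al. (2024, Theorem 4.4(3)) fails whenever the domain has a kink in its interior. Their proof asserts, without establishing them, a uniform Lipschitz bound for the $V_i$ and convergence of the feedbacks. The same obstruction applies to the networks themselves.

**Corollary 4.2.** Assume Hypothesis 2.1 and the conditions of Proposition 3.3. Let $x_0\in\operatorname{int}\Omega$ be a kink with $V^*(x_0)<c$. If $\varepsilon_i\to0$, then $\hat V_i$ does not converge uniformly to $V^*$ on any neighborhood of $x_0$. If $\sum_i\varepsilon_i<\infty$, it does not converge pointwise to $V^*$ on any such neighborhood.

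### 4.2 A conservation law

Theorem 4.1 still allows convergence almost everywhere. To go further, we follow the closed-loop path from one fixed state as the iteration proceeds. The next result does not need Hypothesis 2.1.

**Theorem 4.3 (Conservation of components).** Let $(\kappa_i)$ be improving below $c$. Let $j\le i$, and suppose that $\ell=\Pi_{j,i}V_j(x)<c$. Then $\gamma_x^{\kappa_j}$ and $\gamma_x^{\kappa_i}$ are joined by a curve in $\mathcal P(x,\ell)$ that is continuous in the uniform norm.

In particular, exact PI never crosses a barrier in path space that is higher than its current cost. In this respect it behaves like a local trajectory optimizer.

### 4.3 Failure on open sets

We say that a sequence *fails on an open set* if there are $\delta>0$ and a nonempty open set $U$ such that

$$V^*+\delta\le V_i<\infty\quad\text{on }U\quad\text{for all large }i.$$

**Theorem 4.4.** Assume Hypothesis 2.1, and let $(\kappa_i)$ be improving below $c$ with summable tolerances. Suppose that $\ell=\Pi_jV_j(x)<c$ for some $j$ and $x$. If $\gamma_x^{\kappa_j}$ and some optimal path from $x$ lie in different connected components of $\mathcal P(x,\ell)$, then the sequence fails on an open set. This set can be chosen inside any neighborhood of $x$.

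For $V^*(x)<\infty$, define the *pass height*

$$\beta(x)=\inf\{b\ge0:\ \text{all optimal paths from }x\text{ lie in one component of }\mathcal P(x,V^*(x)+b)\}.$$

It depends only on the control problem.

**Corollary 4.5 (Dichotomy).** Assume Hypothesis 2.1. Then $\beta(x)>0$ whenever the optimal paths from $x$ form a disconnected set, for instance when there are exactly two. Every sequence that is improving below $c$ with summable tolerances satisfies at least one of the following:

1. It fails on an open set.
2. At every $x$ with $V^*(x)<c$, it has $\liminf_iV_i(x)\ge\min\{V^*(x)+\beta(x),\,c\}$.

A controller that is very good at such a kink therefore forces failure nearby. For fully actuated systems, such controllers always exist.

**Proposition 4.6.** Assume Hypothesis 2.1, that $g$ has rank $n$ everywhere, and that $\beta(x)>0$ for some $x$. There are a regular policy $\kappa$ and a ball $B$ such that exact PI fails on an open set from every regular $\kappa_0$ close enough to $\kappa$ in $C^1(B)$.

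## 5 Examples

The claims in this section are exact and are proved in Appendix D.

### 5.1 A cubic system started from its regulator

Consider

$$\dot x_1=-x_1+x_2^3,\qquad \dot x_2=u,\qquad L=x_1^2+x_2^2+u^2. \tag{5}$$

The linear-quadratic regulator of the linearization is $\kappa_0=-x_2$. It is a regular policy.

For the robustness statement, call $(\tilde f,\tilde g,\tilde Q,\tilde\kappa_0)$ a *$(\delta,r)$-perturbation* if it has the basic regularity of Section 2 and, for $|x|\le r$,

$$|\tilde f-f|+|\tilde\kappa_0-\kappa_0|\le\delta|x|,\qquad |\tilde g-g|\le\delta,\qquad|\tilde Q-Q|\le\delta|x|^2.$$

**Theorem 5.1.**

1. If $|a|\ge1$ and $|ab|\le\frac14$, then exact PI started from $\kappa_0$ satisfies
$$V_i(a,b)\ge\tfrac12a^2\quad\text{for all }i,\qquad\text{whereas}\qquad V^*(a,b)\le10|a|^{3/2}.$$
2. For each $a\ge1$ there are $\delta,r>0$ with the following property. Take any $(\delta,r)$-perturbation, and any sequence for it that starts at $\tilde\kappa_0$ and is improving below some $c\ge a^2$. If $|x-(a,0)|<\delta$ and $\sum_{k<i}\eta_k\le\delta$, then
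$$\tilde V_i(x)\ge\tfrac13a^2,\qquad\text{whereas}\qquad \tilde V^*(x)\le11a^{3/2}.$$
If the perturbation is smooth and changes nothing outside the ball of radius $r$, then Proposition 3.2 applies to it.

The ratio in part 1 is at least $\sqrt{|a|}/20$, so it is unbounded. By part 2, the failure does not depend on any symmetry or exact cancellation.

For neural PI, apply Proposition 3.3 with $\varepsilon_i\le\varepsilon$, with $c\ge a^2$, and with the ball inside $\operatorname{int}\Omega$. The gap then persists for all $i\le\delta/(4\varepsilon)$. More accurate policy evaluation lengthens the time for which the method is certain to remain trapped.

### 5.2 Inverted pendulum

For systems with one degree of freedom,

$$\dot x_1=x_2,\qquad \dot x_2=f_2(x)+g_2(x)u, \tag{6}$$

failure on an open set can be independent of the initialization. Let $I\subseteq(0,\infty)$ be an open interval. A path *backs up over $I$* if there are times $0<t_1<t_2<t_3$ such that $x_1\in I$ on $[t_1,t_3]$ and $x_2$ has signs $-,+,-$ at these three times.

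**Theorem 5.2.**

1. Suppose that (6) satisfies Hypothesis 2.1 and that some optimal path backs up over $I$. There are $\delta>0$ and a nonempty open set $U\subseteq\{V^*<\infty\}$ such that every policy with $I\times\{0\}\subseteq D_\kappa$ has $V^\kappa\ge V^*+\delta$ on $U$.
2. Consider $\ddot\theta=\sin\theta-\mu\dot\theta+u$ with state $x=(\theta,\dot\theta)\in\mathbb R^2$. Put $I=(\pi/4,7\pi/4)$ and
$$K=\{0<\theta<2\pi,\ \tfrac12\dot\theta^2+\cos\theta\le0\}.$$
For every $M$ there is $q>0$ with the following property. If $0\le\mu\le q$ and $Q\le q|x|^2$ is a positive definite quadratic form, then every policy with $I\times\{0\}\subseteq D_\kappa$ has $V^\kappa\ge MV^*$ on $K$.

The set $K$ is a neighborhood of the hanging position. Regular policies exist by feedback linearization, but none of them can swing the pendulum back and forth there to gain energy.

### 5.3 Growth of the feedback gains

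Uniform derivative bounds on the iterates can fail extremely quickly.

**Proposition 5.3.** Apply exact PI to $\dot x_1=-x_1-x_2^2$, $\dot x_2=u$, $L=|x|^2+u^2$, starting from $\kappa_0=-x_2$. Then, for $i\ge1$,

$$\partial_{x_2}\kappa_i(100,0)\ge T_i,\qquad\text{where } T_1=5,\quad T_{i+1}=2^{T_i}.$$

## 6 Conclusions

Under Hypothesis 2.1, policy improvement with Lipschitz feedbacks can reach the value function only when that function solves the HJB equation classically. When strategies compete, the iteration conserves the component of path space in which it starts. It can then remain far from optimal on open sets, while every iterate is smooth, stabilizing and no worse than its predecessor. A method that converges in general must give up either the Lipschitz continuity of its feedbacks or improvement up to summable errors. Appendix E lists what remains open.

## References

Abu-Khalaf, M. and Lewis, F. L. Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, 41, 2005.

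Ambrosetti, A. and Rabinowitz, P. H. Dual variational methods in critical point theory and applications. *J. Funct. Anal.*, 14, 1973.

Ancona, F. and Bressan, A. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré C*, 24, 2007.

Bardi, M. and Capuzzo-Dolcetta, I. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

Beard, R. W., Saridis, G. N., and Wen, J. T. Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica*, 33, 1997.

Bertsekas, D. P. Value and policy iterations in optimal control and adaptive dynamic programming. *IEEE Trans. Neural Netw. Learn. Syst.*, 28, 2017.

Bhat, S. P. and Bernstein, D. S. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.*, 39, 2000.

Cannarsa, P. and Sinestrari, C. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

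Cho, N. and Kim, Y. Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach. arXiv:2604.10191, 2026.

Ehring, T., Azmi, B., and Haasdonk, B. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.

Howard, R. A. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Jiang, Y. and Jiang, Z.-P. *Robust Adaptive Dynamic Programming*. Wiley, 2017.

Kundu, S. and Kunisch, K. Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558, 2020.

Leake, R. J. and Liu, R.-W. Construction of suboptimal control sequences. *SIAM J. Control*, 5, 1967.

Lee, J. and Sutton, R. S. Policy iterations for reinforcement learning problems in continuous time and space: Fundamental theory and methods. *Automatica*, 126, 2021.

Liu, J. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545, 2026.

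Lukes, D. L. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7, 1969.

Meng, Y., Zhou, R., Mukherjee, A., Fitzsimmons, M., Song, C., and Liu, J. Physics-informed neural network policy iteration: Algorithms, convergence, and verification. *ICML*, 2024. arXiv:2402.10119.

Osinga, H. M. and Hauser, J. The geometry of the solution set of nonlinear optimal control problems. *J. Dynam. Differential Equations*, 18, 2006.

Rousseas, P., Bechlioulis, C. P., and Kyriakopoulos, K. J. State-feedback optimal motion planning in the presence of obstacles. *IEEE Robot. Autom. Lett.*, 8, 2023.

Saridis, G. N. and Lee, C.-S. G. An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.*, 9, 1979.

Sontag, E. D. Stability and stabilization: Discontinuities and the effect of disturbances. In *Nonlinear Analysis, Differential Equations and Control*. Kluwer, 1999.

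Tang, W., Tran, H. V., and Zhang, Y. P. Policy iteration for the deterministic control problems: A viscosity approach. arXiv:2301.00419, 2023.

## Appendix A. Proofs in Section 2

**Proof of Proposition 2.3.** Let $J(\gamma)\le\ell$. Every tail of $\gamma$ is a path, so $V^*(\gamma(t))\le\ell$ for all $t$. By (H3), $\gamma$ stays in a ball that depends only on $\ell$. The Cauchy–Schwarz inequality then gives

$$|\gamma(t)-\gamma(s)|\le C_\ell\left(|t-s|+|t-s|^{1/2}\right).$$

Thus $Q(\gamma)$ is integrable and uniformly continuous. It tends to $0$, and so does $\gamma$.

Now take paths $\gamma_k$ of bounded cost, with controls $u_k$. Along a subsequence, $\gamma_k\to\gamma$ locally uniformly, hence in $\|\cdot\|$, and $u_k\rightharpoonup u$ in $L^2$. The integral form of (1) passes to the limit because it is affine in $u$. Fatou's lemma and weak lower semicontinuity of the norm give $J(\gamma)\le\liminf J(\gamma_k)$. This proves part 1.

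Part 2 follows by applying part 1 to paths $\gamma_k\in\mathcal P(y_k,\ell_k)$ with $(y_k,\ell_k)\to(x,\ell)$. It also follows that optimal paths exist, that the sublevel sets of $V^*$ are compact, and that $V^*>0$ away from $0$. Hence $\{V^*\le\ell\}$ shrinks to $\{0\}$ as $\ell\downarrow0$.

We use the following theorem of Lukes (1969). Under (H1) and (H2), there is an analytic function $W$ near $0$ with $W(0)=0$, $DW(0)=0$ and $H(x,DW)=0$, such that the closed loop under $\kappa_W=-\frac12g^TDW$ has a Hurwitz linearization.

By (2), every path from $x$ that stays in the domain of $W$ and tends to $0$ has cost

$$W(x)+\int_0^\infty|u-\kappa_W(\gamma)|^2dt.$$

Therefore $V^*\le W$ near $0$. For small $x$, an optimal path stays in the small set $\{V^*\le V^*(x)\}$, so the same identity gives $V^*\ge W$. Thus $V^*=W$ on an open neighborhood $Z$ of $0$, and optimal paths follow $\kappa_W$ near $0$.

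Finally, let $\gamma$ be optimal from $x$, with control $u$. Choose $T>0$ with $\gamma(T)\in Z$. Write $\phi(t;y,v)$ for the solution of (1) from $y$ under the control $v$, and set

$$\Psi(y,v)=\int_0^TL(\phi(t;y,v),v(t))\,dt+V^*(\phi(T;y,v)).$$

This function is $C^1$ near $(x,u)$ in $\mathbb R^n\times L^2(0,T)$. By dynamic programming,

$$V^*(y)\le\Psi(y,v), \tag{7}$$

with equality when $v$ is the restriction of an optimal control for $y$. Taking $v=u$ shows that $V^*$ is finite near $x$ and upper semicontinuous at $x$. It is lower semicontinuous because its sublevel sets are closed. ∎

**Proof of Proposition 2.4.** Keep the notation above. Let $p$ solve the adjoint equation

$$\dot p=-D_xG(\gamma,u,p),\qquad p(T)=DV^*(\gamma(T)).$$

Then $D_y\Psi(x,u)=p(0)$ and $D_v\Psi(x,u)=2u+g(\gamma)^Tp$. The second derivative vanishes by optimality. Hence

$$\dot\gamma=-D_pH(\gamma,p),\qquad\dot p=D_xH(\gamma,p),\qquad H(\gamma,p)=0. \tag{8}$$

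The last identity holds because $H$ is conserved and vanishes at time $T$. The system (8) is analytic, and $T$ can be arbitrarily large. So every optimal path is analytic in $t$.

Suppose that $V^*$ is differentiable at $x$. Then (7) forces $p(0)=DV^*(x)$. Hence (8) determines the optimal path, and $H(x,DV^*(x))=0$.

Conversely, suppose that the optimal path from $x$ is unique. Let $x_k\to x$, and choose optimal paths $\gamma_k$ from $x_k$ with controls $u_k$. By compactness and continuity of $V^*$, we have $\gamma_k\to\gamma$ and $u_k\rightharpoonup u$. The two terms of the cost are separately lower semicontinuous, and their sum converges. So $\|u_k\|_{L^2}\to\|u\|_{L^2}$, and $u_k\to u$ strongly. By (7),

$$\Psi(x_k,u_k)-\Psi(x,u_k)\le V^*(x_k)-V^*(x)\le\Psi(x_k,u)-\Psi(x,u).$$

Both bounds equal $p(0)\cdot(x_k-x)+o(|x_k-x|)$, so $V^*$ is differentiable at $x$. If the $x_k$ are not kinks, then also $DV^*(x_k)=D_y\Psi(x_k,u_k)\to DV^*(x)$. This proves part 1.

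For part 2, follow $\gamma$ up to time $t$ and continue along any optimal path from $\gamma(t)$. The resulting path is optimal, hence analytic. It agrees with $\gamma$ on $[0,t]$, so it equals $\gamma$. Thus $\gamma(t)$ has only one optimal path. ∎

## Appendix B. Proofs in Section 3

**Proof of Proposition 3.2.** Suppose that $\kappa_i$ is regular. For smooth data, the cost of such a policy is smooth and is the unique solution of the evaluation equation (Ehring et al., 2025, Theorem 2.4). So $\kappa_{i+1}$ is smooth. It vanishes at $0$, where $V_i$ has its minimum.

Since $\kappa_{i+1}$ minimizes $G(x,\cdot,DV_i)$, we have $\dot V_i\le-L$ along its paths. The function $V_i\ge V^*$ is proper, so $\kappa_{i+1}$ is globally stabilizing. Integration gives $V_{i+1}\le V_i$.

Near $0$, both $Q$ and $V_i$ are comparable to $|x|^2$. The lower bound for $V_i$ follows from $|\gamma_x^{\kappa_i}(t)|\ge e^{-Ct}|x|$. The inequality $\dot V_i\le-Q$ now gives local exponential stability. ∎

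**Proof of Proposition 3.3.** Since $\hat V_i$ has its minimum at $0$, we have $\kappa_{i+1}(0)=0$. By (4) and the minimizing property of $\kappa_{i+1}$,

$$\tfrac{d}{dt}\hat V_i\le-(1-\varepsilon_i)L$$

along its solutions. A solution that starts in $\{\hat V_i<2c\}$ therefore stays in a compact subset of $\operatorname{int}\Omega$ and tends to $0$. Its cost is at most $\hat V_i(x)/(1-\varepsilon_i)$. Lyapunov's theorem gives stability, so $\kappa_{i+1}$ is a policy.

If $V_i(x)<c$, integrating (4) along $\gamma_x^{\kappa_i}$ gives $\hat V_i(x)\le(1+\varepsilon_i)V_i(x)<2c$. Hence

$$V_{i+1}(x)\le\frac{1+\varepsilon_i}{1-\varepsilon_i}V_i(x)\le(1+4\varepsilon_i)V_i(x).\qquad∎$$

## Appendix C. Proofs in Section 4

**Proof of Theorem 4.1.** Let $x_0$ be the kink. It differs from $0$, because $V^*$ is analytic near $0$. Choose a closed ball $B\subseteq N\setminus\{0\}$ centered at $x_0$.

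*Step 1: proof of (a).* We claim that

$$\sigma_0=\inf_\kappa\sup_B(V^\kappa-V^*)>0.$$

Suppose instead that $\sup_B(V^{\kappa_k}-V^*)\to0$ for some policies $\kappa_k$. We may assume that these suprema are at most $1$. Then $B\subseteq D_{\kappa_k}$.

Follow the closed loop of $\kappa_k$ backward from $x_0$. While the solution is in $B$, the function $V^{\kappa_k}$ grows at rate at least $\min_BQ>0$ and remains at most $1+\max_BV^*$. So the solution reaches a point $y_k\in\partial B$ after a time $t_k$ that is bounded uniformly in $k$.

The path $\gamma_k=\gamma_{y_k}^{\kappa_k}$ satisfies $\gamma_k(t_k)=x_0$ and $J(\gamma_k)\le V^*(y_k)+o(1)$. By Proposition 2.3, a subsequence converges to an optimal path $\gamma$, with $\gamma(0)\in\partial B$ and $\gamma(t)=x_0$ for $t=\lim t_k$. Necessarily $t>0$. This contradicts Proposition 2.4(2).

Now choose $0<\sigma<\min\{\sigma_0,\ c-\max_BV^*\}$. Then (a) holds with $y\in B$.

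*Step 2: proof of (b).* The sets

$$B_j=\{y\in B:\ \Pi_jV_j(y)<V^*(y)+\sigma\}$$

are relatively open in $B$. On $B_j$ we have $V_j<c$, so (3) gives $B_j\subseteq B_{j+1}$. By (a), no $B_j$ equals $B$. By compactness, some $y\in B$ belongs to none of them. Since $\Pi_j\to1$, this proves (b).

*Step 3: the equivalence.* By (a) and (b), each of (ii) and (iii) excludes kinks from $S$. Proposition 2.4(1) then gives (i).

Assume (i). The feedback $\kappa^*=-\frac12g^TDV^*$ is continuous on $S$ and smooth near $0$. Put $e_i=2^{-i-1}$. A partition of unity gives smooth feedbacks $\kappa_i$ on $S$, equal to $\kappa^*$ near $0$, with $|\kappa_i-\kappa^*|^2\le e_iQ$. By (2), $\dot V^*\le-(1-e_i)L$ along their solutions.

The sets $\{V^*\le\ell\}$ with $\ell<c$ are compact subsets of $S$. Hence $\kappa_i$ is a policy with region of attraction $S$, and

$$V^*\le V_i\le V^*/(1-e_i)\quad\text{on }S.$$

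This proves (iii). It also proves (ii), with $\eta_i=e_i$. ∎

**Proof of Corollary 4.2.** Wherever $\hat V_i<2c$, we have $V^*\le V_{i+1}\le\hat V_i/(1-\varepsilon_i)$. Either kind of convergence of $\hat V_i$ near $x_0$ would therefore pass to $V_i$. This contradicts part (a) or part (b) of Theorem 4.1. ∎

**Proof of Theorem 4.3.** By induction and concatenation of curves, it suffices to treat $i=j+1$. Write $\gamma=\gamma_x^{\kappa_j}$. For every $s\ge0$ we have $V_j(\gamma(s))\le V_j(x)<c$. So (3) applies at $\gamma(s)$, and in particular $\gamma(s)\in D_{\kappa_{j+1}}$.

Switch from the old policy to the new one at time $s$:

$$h_s(t)=\begin{cases}\gamma(t),&t\le s,\\ \gamma^{\kappa_{j+1}}_{\gamma(s)}(t-s),&t\ge s.\end{cases}$$

Then $h_0=\gamma_x^{\kappa_{j+1}}$. Put $h_\infty=\gamma$. By (3),

$$J(h_s)\le V_j(x)-V_j(\gamma(s))+V_{j+1}(\gamma(s))\le(1+\eta_j)V_j(x).$$

The map $y\mapsto\gamma_y^{\kappa_{j+1}}$ is continuous in the uniform norm, and each closed-loop path is uniformly continuous. So $s\mapsto h_s$ is continuous at every finite $s$.

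As $s\to\infty$, we have $\gamma(s)\to0$. Stability under $\kappa_{j+1}$ gives $\sup_{t\ge s}|h_s(t)|\to0$. Hence $h_s\to\gamma$ uniformly. ∎

**Proof of Theorem 4.4.** Let $\gamma^*$ be the optimal path in the statement. Two points in different components of a compact metric space can be separated by a partition into two compact sets. Write accordingly

$$\mathcal P(x,\ell)=\mathcal A\sqcup\mathcal B,\qquad\gamma_x^{\kappa_j}\in\mathcal A,\quad\gamma^*\in\mathcal B.$$

Choose disjoint open sets of paths $\mathcal A'\supseteq\mathcal A$ and $\mathcal B'\supseteq\mathcal B$.

By Proposition 2.3(2), there are $\ell'\in(\ell,c)$ and an open neighborhood $N$ of $x$ such that $\mathcal P(y,\ell')\subseteq\mathcal A'\cup\mathcal B'$ for $y\in N$. Shrink $N$ so that $\Pi_jV_j(y)\le\ell'$ and $\gamma_y^{\kappa_j}\in\mathcal A'$ for all $y\in N$. Theorem 4.3 then gives

$$\gamma_y^{\kappa_i}\in\mathcal A'\qquad(y\in N,\ i\ge j). \tag{9}$$

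For small $t>0$, the point $z=\gamma^*(t)$ lies in $N$, and the tail $\gamma^*(t+\cdot)$ lies in $\mathcal B'$. By Proposition 2.4, this tail is the only optimal path from $z$.

By Proposition 2.3(2) and continuity of $V^*$, there are $\delta>0$ and an open neighborhood $U\subseteq N$ of $z$ such that $\mathcal P(y,V^*(y)+\delta)\subseteq\mathcal B'$ for $y\in U$. Comparing with (9), we obtain $V^*(y)+\delta<V_i(y)\le\ell'$ for all $y\in U$ and $i\ge j$. ∎

**Proof of Corollary 4.5.** Suppose that the optimal paths split into two nonempty compact sets. Enclose these in disjoint open sets. By Proposition 2.3(2), their union contains $\mathcal P(x,V^*(x)+b)$ for some $b>0$. Hence $\beta(x)\ge b$.

Now suppose that alternative 2 fails at some $x$. Then, for some $j$,

$$V^*(x)\le\ell:=\Pi_jV_j(x)<\min\{V^*(x)+\beta(x),\,c\}.$$

The optimal paths do not all lie in one component of $\mathcal P(x,\ell)$. One of them is therefore outside the component of $\gamma_x^{\kappa_j}$, and Theorem 4.4 applies. ∎

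**Proof of Proposition 4.6.** We construct a regular policy that is optimal at $x$. Let $A$ be the linearization of $f+g\kappa_W$ at $0$. Using a cutoff in a small ball, choose a smooth field $X$ that equals $f+g\kappa_W$ near $0$ and $y\mapsto Ay$ outside the ball. A quadratic Lyapunov function for $A$ shows that $X$ is globally asymptotically stable.

Let $\gamma$ be optimal from $x$; note that $x\ne0$. For large $T$, its tail $\gamma([T,\infty))$ is a forward orbit of $X$. The curve $\gamma$ is injective, since $V^*$ decreases strictly along it. Its velocity never vanishes, since (8) gives $p\cdot\dot\gamma=-L<0$. It is therefore embedded in $\mathbb R^n\setminus\{0\}$.

Extend $\gamma$ slightly past $t=0$. Flowing along a field that is tangent to this curve and compactly supported in $\mathbb R^n\setminus\{0\}$, we obtain a diffeomorphism $\psi$ with

$$\psi\big(\gamma([T,\infty))\big)=\gamma([0,\infty)).$$

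Along $\gamma$, the field $\psi_*X$ is a positive multiple of $\dot\gamma$. Multiply it by a positive smooth function, equal to $1$ near $0$ and outside a compact set, to obtain a field $Y$ with $Y(\gamma)=\dot\gamma$. Then

$$\kappa=g^T(gg^T)^{-1}(Y-f)$$

is regular. It generates $\gamma$ with the control of least norm, so $V^\kappa(x)=V^*(x)$.

Let $B$ be a ball whose interior contains $\gamma$ and $0$. By continuous dependence and local exponential stability, $V^{\kappa_0}(x)<V^*(x)+\beta(x)$ for all regular $\kappa_0$ close to $\kappa$ in $C^1(B)$. Proposition 3.2 and Corollary 4.5 complete the proof. ∎

## Appendix D. Proofs in Section 5

Both polynomial examples satisfy (H3). A bound on the cost bounds $x_2$ in $H^1(0,\infty)$, hence in $L^\infty$. The first state equation then bounds $x_1$ in $H^1$. So $|x(0)|$ is bounded, and Proposition 3.2 applies.

**Proof of Theorem 5.1.** Put $\rho=1/(2|a|)$, and let $s(\gamma)=\sup_t|x_2(t)|$.

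*Step 1: the barrier.* For a path of finite cost from $(a,b)$, integrating $\frac{d}{dt}(x_1^2/2)=-x_1^2+x_1x_2^3$ gives

$$J=\tfrac12a^2+\int_0^\infty\left(x_2^2+\dot x_2^2+x_1x_2^3\right)dt. \tag{10}$$

Suppose that $s(\gamma)\le\rho$. Variation of constants gives $|x_1|\le|a|$, so $x_1x_2^3\ge-\frac12x_2^2$. Moreover, $\frac12x_2^2+\dot x_2^2\ge\frac1{\sqrt2}\left|\frac{d}{dt}x_2^2\right|$, and $x_2\to0$. Therefore

$$s(\gamma)\le\rho\quad\Longrightarrow\quad J(\gamma)\ge\tfrac12a^2+\tfrac1{\sqrt2}s(\gamma)^2. \tag{11}$$

*Step 2: the iterates are trapped.* Under $\kappa_0$,

$$x_2=be^{-t},\qquad x_1=(a+\tfrac12b^3)e^{-t}-\tfrac12b^3e^{-3t}.$$

Since $|b|\le\rho/2$, formula (10) gives

$$V_0(a,b)=\tfrac12a^2+b^2+\tfrac14ab^3+\tfrac1{24}b^6<\tfrac12a^2+0.3\rho^2.$$

By (11), no path in $\mathcal P((a,b),V_0(a,b))$ has $s=\rho$. The initial path has $s<\rho$, and $s$ is continuous in the uniform norm. By Theorem 4.3, the path of every iterate has $s<\rho$. Now (11) gives $V_i(a,b)\ge a^2/2$.

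*Step 3: a cheaper path.* Let $\tau=|a|^{-1/2}$. Take $x_2$ piecewise linear, with values $b,0,y,0$ at times $0,\tau,2\tau,3\tau$, and zero afterward. On $[0,\tau]$ we have $|x_1|\le|a|$.

Since $\frac{d}{dt}(e^tx_1)=e^tx_2^3$, there is exactly one $y$ for which $x_1(3\tau)=0$. From $\int_\tau^{3\tau}|x_2|^3dt=\tau|y|^3/2$ we get $|y|^3\le2|a|/\tau$. Hence $y^2\le1.6|a|$.

On $[\tau,3\tau]$, the quantity $e^tx_1$ moves monotonically to $0$, so $|x_1|\le|a|$ there too. The cost is thus at most

$$3\tau a^2+(\tau+\tau^{-1})(b^2+2y^2)\le10|a|^{3/2}.$$

This proves part 1.

*Step 4: perturbed paths.* Fix $a\ge1$, and let $|x-(a,0)|<\delta\le\frac1{12}$. Consider a perturbed path from $x$ of cost at most $a^2$. Until it leaves the ball of radius $r$, it solves (5) with an additive defect $d$, where $|d|\le\delta(|\gamma|+|u|)$. On this time interval,

$$\int(|\gamma|^2+u^2)\,dt\le2a^2,\qquad\|d\|_{L^2}\le2\delta a.$$

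The identity $\frac{d}{dt}x_2^2=2x_2(u+d_2)$ bounds $x_2$. Variation of constants then bounds $x_1$. Both bounds depend only on $a$. Fix $r$ so large that such paths never reach the boundary of the ball, and so that the path of Step 3 with $b=0$ lies in its interior.

Write $o(1)$ for terms that tend to $0$ with $\delta$, uniformly over perturbations and over these paths. The defect and the change in $Q$ alter (10) by $o(1)$. If $s(\gamma)\le\rho$, then $|x_1|\le a+o(1)$. So (11) becomes

$$s(\gamma)\le\rho\quad\Longrightarrow\quad\tilde J(\gamma)\ge\tfrac12a^2+\tfrac1{\sqrt2}s(\gamma)^2-o(1). \tag{12}$$

*Step 5: perturbed iterates.* In the ball, the closed loop under $\tilde\kappa_0$ differs from the unperturbed one by at most $3\delta|x|$. Wherever this bound holds and $|x_2|\le\frac12$,

$$x\cdot\dot x\le-\tfrac12|x|^2. \tag{13}$$

So $\tilde\kappa_0$ is a policy whose cost near $0$ is at most $C|x|^2$, with $C$ independent of $\delta$.

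Together with continuous dependence on finite intervals, this shows that its path from $x$ has $s=o(1)$ and cost $a^2/2+o(1)$. Likewise, the control of Step 3 followed by $\tilde\kappa_0$ has cost at most $10a^{3/2}+o(1)$.

If $\sum_{k<i}\eta_k\le\delta$, then $\Pi_{0,i}\tilde V_0(x)\le a^2/2+o(1)$. For small $\delta$, (12) shows that the curve of Theorem 4.3 cannot meet $\{s=\rho\}$. Hence $\tilde V_i(x)\ge a^2/2-o(1)$. Both bounds of part 2 follow.

Finally, suppose that the perturbation is smooth and supported in the ball. Under $\tilde\kappa_0$ we have $|\dot x_2+x_2|\le3\delta r$. For small $\delta$, every solution is global and eventually has $|x_2|\le\frac12$. By (13), $\tilde\kappa_0$ is regular. The Hessian $D^2\tilde Q(0)$ is positive definite, and the $H^1$ argument above still gives (H3). ∎

**Proof of Theorem 5.2.** The paths that back up over $I$ form an open set for $\|\cdot\|$. We first show that a policy with $I\times\{0\}\subseteq D_\kappa$ has no such path.

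Otherwise, $x_2$ would have a zero with $\dot x_2\ge0$ and another with $\dot x_2\le0$, both with $x_1\in I$. The continuous function

$$\theta\mapsto f_2(\theta,0)+g_2(\theta,0)\kappa(\theta,0)$$

would then vanish somewhere in $I$. This gives a nonzero equilibrium in $D_\kappa$, which is impossible.

*Part 1.* Let $\gamma$ be an optimal path that backs up, and put $z=\gamma(t_1/2)$. The optimal path from $z$ is unique by Proposition 2.4, and it backs up. By Proposition 2.3, there is $\delta>0$ such that every path in $\mathcal P(y,V^*(y)+\delta)$ backs up, for all $y$ near $z$. None of these paths is generated by $\kappa$.

*Part 2, lower bound.* Write $\omega=\dot\theta$ and $E=\frac12\omega^2+\cos\theta$. We claim that there is $c_0>0$ such that, for $0\le\mu\le c_0$, every path from $K$ under a policy of the stated kind has $\int u^2\,dt\ge c_0$.

Otherwise there are such paths with $\mu_k\to0$ and $\|u_k\|_{L^2}\to0$. Each starts with $E\le0$ and has $E\to1$. Let $t_k$ be the first time at which $E=\frac12$. Up to this time, $\theta\in[\pi/3,5\pi/3]$.

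By Gronwall's inequality, a subsequence of the tails from $t_k$ converges locally uniformly to a free undamped oscillation of energy $\frac12$ in this well. That oscillation backs up over $I$. So do the tails for large $k$, which is a contradiction.

*Part 2, upper bound.* We show that $\sup_KV^*\to0$ as $q\to0$. Fix $e>0$, and first consider the undamped pendulum with control $v$. After an arbitrarily cheap initial push, we may assume that $E>-1$.

Apply $v=\lambda\omega$ with $\lambda>0$, so that $\dot E=\lambda\omega^2$. By LaSalle's principle, $E$ reaches any prescribed level just below $1$. Indeed, the only invariant subset of the well with $\omega=0$ is the hanging position, where $E=-1$. The control energy used is $\lambda\int\dot E\,dt\le2\lambda$.

Now let the pendulum coast to its turning point in $(0,\pi)$. For suitable $\lambda$ and energy level, this reaches $\{|x|^2<e\}$ in finite time with $\int v^2\,dt<e$. The same open-loop control works for nearby initial states. Since $K$ is compact, finitely many such controls cover it, with uniformly bounded times and states.

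With damping, use $u=v+\mu\omega$ during this phase, and $u=-\sin\theta+\mu\omega-\theta-2\omega$ afterward. For $q\le1$, the total cost is at most $Ce+C_eq$, where $C$ is an absolute constant. Choose first $e$ and then $q\le c_0$ so that this is at most $c_0/M$. ∎

**Proof of Proposition 5.3.** By symmetry, each $V_i$ is even in $x_2$ and each $\kappa_i$ is odd in $x_2$. Put $k_i(x_1)=\partial_{x_2}\kappa_i(x_1,0)$. Then

$$V_i=\tfrac12x_1^2-k_{i+1}(x_1)x_2^2+O(x_2^4).$$

The coefficient of $x_2^2$ in the evaluation equation gives

$$x_1k_{i+1}'=2k_ik_{i+1}-k_i^2+x_1-1.$$

Since $k_0=-1$ and $k_1$ is smooth at $0$, we get $k_1=x_1/3-1$. Monotonicity of the $V_i$ gives $k_{i+1}\ge k_i$ for $i\ge1$.

Thus, for $x_1\ge6$ and $i\ge1$, we have $k_i\ge1$ and $x_1k_{i+1}'\ge k_ik_{i+1}$. These functions are increasing there, and

$$k_{i+1}(z)\ge\exp\big(k_i(y)\log(z/y)\big)\qquad(6\le y<z).$$

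Set $y_i=100\exp(-2^{1-i})$ and $z_i=2^{-i}k_i(y_i)$. Then $z_1>5$ and $z_{i+1}\ge2^{-i-1}e^{z_i}$. Since $(e/2)^{5/2}>2$, induction gives $z_i\ge\frac52(i+1)$ and $z_{i+1}\ge2^{z_i}$. Hence $k_i(100)\ge z_i\ge T_i$. ∎

## Appendix E. Limitations and future work

- **Smooth value functions.** The convergent sequence constructed in Theorem 4.1 is not generated by PI. We do not claim that exact PI converges whenever $V^*$ is $C^1$.
- **Genericity.** We prove failure on open sets for open families of problems and initial feedbacks, and for all initial feedbacks in Theorem 5.2. We do not prove that the first alternative of Corollary 4.5 holds for a generic initial feedback in every problem with a positive pass height.
- **Coarse training.** A small mean-square loss does not imply (4). A network with large local errors may cross a barrier. Our results therefore do not contradict the experiments of Meng et al. (2024). Whether such errors can be introduced deliberately while keeping a stability certificate is a natural next question.
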